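\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage,paralist}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand*{\qed}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Greedy Guarantee for the Sparse Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Deng proved an approximation ratio for the greedy approach to sparse ridge regression that holds for arbitrary data. We give a shorter proof, which also yields a smaller ratio. Changing a single regression coefficient shows that every greedy iteration raises the reciprocal of the objective value by a fixed amount, and the Cauchy--Schwarz inequality bounds this reciprocal from above. The argument works on the regression problem itself, without an integer reformulation, inverse matrices or harmonic sums. Its only lemma, the normal equations of ridge regression, also gives a direct proof of Xie and Deng's comparison of continuous relaxations.
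\end{abstract}

\noindent\textit{Approximation Algorithm, Forward Selection, Perspective Formulation, Ridge Regression}

\section{Introduction}

Our subject is the \textit{sparse ridge regression} problem
\begin{align}
v^*=\min_{\bm\beta}\left\{\frac1n\|\bm y-\bm X\bm\beta\|_2^2+\lambda\|\bm\beta\|_2^2:\|\bm\beta\|_0\le k\right\}.\tag{F0}\label{F0}
\end{align}
An instance consists of a response $\bm y\in\mathbb R^n$, a feature matrix $\bm X=[\bm x_1,\dots,\bm x_p]\in\mathbb R^{n\times p}$, a parameter $\lambda>0$, and a limit $1\le k\le p$ on the number $\|\bm\beta\|_0$ of nonzero coefficients. The \textit{greedy approach}, or forward selection, starts with no features. In each of $k$ iterations it adds a feature for which the refitted objective value is smallest, with ties broken arbitrarily. Let $v^G$ be its final value.

The main result of Xie and Deng \cite[Theorem 3]{XD} is the guarantee
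\begin{align}
v^*\le v^G\le\frac{n\lambda+\theta_k}{n\lambda}\left(1-\frac{n^2\lambda^2\underline\theta}{(n\lambda+\theta_1)(n\lambda+\theta_k)^2}\log\frac{p+1}{p+1-k}\right)v^*.\label{eq_XD}
\end{align}
Here $\bm X_S$ is the matrix of the columns indexed by $S$, and
\[
\theta_s=\max_{|S|=s}\sigma_{\max}(\bm X_S\bm X_S^\top),\qquad
\underline\theta=\min_{|T|\ge p-k+1}\sigma_{\min}(\bm X_T\bm X_T^\top),
\]
with $\sigma_{\max}$ and $\sigma_{\min}$ the extreme eigenvalues. Our aim is a simpler proof of \eqref{eq_XD}.

{\it Relevant Literature.}
Most guarantees for forward selection, such as those of \cite{DK,EKDN}, use weak submodularity and concern the decrease of the objective rather than its final value. An exception is the recent work of Mussmann \cite{Mus} on Bayesian experimental design, where the risk has the same algebraic form as the function $f$ in \eqref{eq_f} below. He showed that the reciprocal of the risk is approximately submodular, and obtained an approximation ratio that is linear in the maximum initial leverage score. Yi and Li \cite{YL} gave rank-dependent ratios for \eqref{F0} using different algorithms. Integer formulations of \eqref{F0} and their relaxations were studied in \cite{PWE,BV,XD}, and for a wider class of problems in \cite{BCP}. The only earlier proof of \eqref{eq_XD} that we know of is the original one.

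{\it Our Approach and Contributions.}
We follow the reciprocal of the objective value along the greedy iterations. This choice has precedents. Taking reciprocals in a recursion $a_t-a_{t+1}\ge\delta a_t^2$ is classical for gradient descent \cite[Section 2.1.5]{Nes}, such recursions are familiar in greedy approximation \cite{DT}, and \cite{Mus} is the closest use of the reciprocal for an objective like ours. Estimating a greedy step by a change in one coordinate is also standard \cite{SSZ,EKDN}. We use no theorem from these works. Our contributions are as follows.
\begin{enumerate}[(i)]
\item We prove \eqref{eq_XD} directly from \eqref{F0}, in the shorter and stronger form
\[
v^G\le\frac{1+\theta_k/(n\lambda)}{1+k\delta}\,v^*,\qquad\text{where }\ \delta=\frac{\underline\theta}{(p-k+1)(n\lambda+\theta_1)}.
\]
\item We derive the comparison of continuous relaxations in \cite[Theorem 2]{XD} from the normal equations, in place of the lemma of \cite{SH} used there.
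\end{enumerate}

Section~\ref{sec_existing} reviews the original proof. Section~\ref{sec_identity} records the normal equations and treats the relaxations. Section~\ref{sec_greedy} proves the main theorem and depends only on Lemma~\ref{lem}. Section~\ref{sec_conclusion} concludes.

As for notation, we put $\rho=n\lambda$ and $[p]=\{1,\dots,p\}$. For $S\subseteq[p]$, we define
\begin{align}
F(S)=\min_{\bm b}\left\{\|\bm y-\bm X_S\bm b\|_2^2+\rho\|\bm b\|_2^2\right\},\qquad F(\emptyset)=\|\bm y\|_2^2.\label{eq_F}
\end{align}
The greedy sets are $\emptyset=S_0\subset S_1\subset\dots\subset S_k$. Thus $nv^*=\min_{|S|\le k}F(S)$ and $nv^G=F(S_k)$.

\section{Investigating the Existing Proof}\label{sec_existing}

The proof in \cite{XD} starts from a reformulation of \eqref{F0} as the minimization of
\begin{align}
f(\bm z)=\lambda\,\bm y^\top\Big(\rho\bm I_n+\sum_{i\in[p]}z_i\bm x_i\bm x_i^\top\Big)^{-1}\bm y\label{eq_f}
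\end{align}
over binary vectors with at most $k$ ones. With $\bm A_S=\rho\bm I_n+\bm X_S\bm X_S^\top$, the Sherman--Morrison formula then gives
\[
\frac{F(S)-F(S\cup\{j\})}{n}=\frac{\lambda(\bm y^\top\bm A_S^{-1}\bm x_j)^2}{1+\bm x_j^\top\bm A_S^{-1}\bm x_j}.
\]
Algorithm 2 of \cite{XD} maximizes the right-hand side, so it is exactly the greedy approach defined above. The analysis averages this expression over the unselected features. It then converts the matrix inequalities $\rho\bm I_n\preceq\bm A_S\preceq(\rho+\theta_k)\bm I_n$ into three estimates, on the numerator, on the denominator and on $v^*$. An induction accumulates a harmonic sum, which is finally compared with an integral.

We keep two ideas from that proof: averaging over unselected features, and bounding $v^*$ below by a multiple of $\|\bm y\|_2^2$. We do without the reformulation, the exact formula for the decrease and the estimates on inverse matrices. They are replaced by the observation that the objective value is itself a lower bound on the length of the residual, once $\bm y$ is normalized.

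\section{A Residual Identity and Formulation Comparisons}\label{sec_identity}

\subsection{The Residual Identity}

The following fact about ordinary ridge regression is well known.

\begin{Lemma}\label{lem}
Let $\bm W$ be a matrix with $n$ rows, let $\bm b$ minimize $\|\bm y-\bm W\bm b\|_2^2+\rho\|\bm b\|_2^2$, and let $\bm r=\bm y-\bm W\bm b$. Then $\bm W^\top\bm r=\rho\bm b$, and the minimum value is $\bm y^\top\bm r$.
\end{Lemma}
\proof
The first claim says that the gradient vanishes at $\bm b$. It implies $\|\bm r\|_2^2+\rho\|\bm b\|_2^2=(\bm r+\bm W\bm b)^\top\bm r=\bm y^\top\bm r$.
\qed

\subsection{Formulation Comparisons}

Let $Z=\{\bm z\in[0,1]^p:\sum_iz_i\le k\}$ and fix $M_1,\dots,M_p>0$. The continuous relaxations compared in \cite{XD} are
\begin{align*}
v_1&=\min_{\bm\beta,\ \bm z\in Z}\left\{\tfrac1n\|\bm y-\bm X\bm\beta\|_2^2+\lambda\|\bm\beta\|_2^2:|\beta_i|\le M_iz_i,\ \forall i\in[p]\right\},\\
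v_2&=\min_{\bm\beta,\bm\mu,\ \bm z\in Z}\left\{\tfrac1n\|\bm y-\bm X\bm\beta\|_2^2+\lambda\|\bm\mu\|_1:\beta_i^2\le\mu_iz_i,\ \forall i\in[p]\right\},\\
v_3&=\min_{\bm\beta,\bm\mu,\ \bm z\in Z}\left\{\tfrac1n\|\bm y-\bm X\bm\beta\|_2^2+\lambda\|\bm\mu\|_1:\beta_i^2\le\mu_iz_i,\ |\beta_i|\le M_iz_i,\ \forall i\in[p]\right\},\\
v_4&=\min_{\bm z\in Z}f(\bm z).
\end{align*}
The usual rescaling of a weighted ridge penalty reduces their comparison to Lemma~\ref{lem}.

\begin{Theorem}[Theorem 2 in \cite{XD}]\label{thm_relax}
We have (i) $v_2=v_4\le v_3$, and (ii) $v_1\le v_3$.
\end{Theorem}
\proof
Fix $\bm z\in Z$ in the problem defining $v_2$. Every feasible $\bm\beta$ has the form $\beta_i=\sqrt{z_i}\,b_i$, with $b_i=0$ when $z_i=0$, and the best choice of $\bm\mu$ is then $\mu_i=b_i^2$. What remains is $1/n$ times the problem of Lemma~\ref{lem} for $\bm W=\bm X\diag(\sqrt{z_1},\dots,\sqrt{z_p})$, whose minimizer automatically vanishes on zero columns. Since
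\[
\rho\bm y=\rho\bm r+\bm W(\rho\bm b)=(\rho\bm I_n+\bm W\bm W^\top)\bm r,
\]
the optimal value $\bm y^\top\bm r/n$ equals $f(\bm z)$. Hence $v_2=v_4$. Adding constraints gives $v_2\le v_3$. Finally, $\beta_i^2\le\mu_iz_i\le|\mu_i|$ gives $v_1\le v_3$.
\qed

\section{The Greedy Approach and its Performance Guarantee}\label{sec_greedy}

We now prove the main theorem. It involves two constants,
\[
C=1+\frac{\theta_k}{\rho}\qquad\text{and}\qquad\delta=\frac{\underline\theta}{(p-k+1)(\rho+\theta_1)}.
\]
Their meaning is simple. When $\|\bm y\|_2=1$, the reciprocal $1/F$ starts at $1$, gains at least $\delta$ in every greedy iteration, and is at most $C$ on every feasible set.

\begin{Theorem}\label{thm_main}
For all $\bm X$, $\bm y$, $\lambda>0$ and $1\le k\le p$, the greedy approach satisfies
\begin{align}
v^*\le v^G\le\frac{C}{1+k\delta}\,v^*.\label{eq_new}
\end{align}
In particular, \eqref{eq_XD} holds.
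\end{Theorem}
\proof
The set $S_k$ is feasible, so $v^*\le v^G$. The case $\bm y=\bm0$ is trivial. Rescaling $\bm y$ multiplies $F$ by a constant, so we may assume $\|\bm y\|_2=1$. For a set $S$, let $\bm b$ be the minimizer in \eqref{eq_F} and let $\bm r=\bm y-\bm X_S\bm b$.
\begin{enumerate}[(1)]
\item If $|S|\le k$, then the triangle and Cauchy--Schwarz inequalities give
\begin{align}
1=\|\bm r+\bm X_S\bm b\|_2^2\le\left(\|\bm r\|_2+\sqrt{\theta_k}\,\|\bm b\|_2\right)^2\le C\,F(S).\label{eq_cap}
\end{align}

\item Let $S=S_t$ with $t<k$, and let $T$ consist of any $p-k+1$ features outside $S$. As $\sum_{j\in T}(\bm x_j^\top\bm r)^2\ge\underline\theta\|\bm r\|_2^2$, some $j\in T$ has $(\bm x_j^\top\bm r)^2\ge\underline\theta\|\bm r\|_2^2/(p-k+1)$. Keeping $\bm b$ and giving this feature the coefficient $s$ lowers the objective by $2s\,\bm x_j^\top\bm r-s^2(\rho+\|\bm x_j\|_2^2)$. The greedy iteration does at least as well as the best $s$, so
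\begin{align}
F(S_t)-F(S_{t+1})\ge\frac{(\bm x_j^\top\bm r)^2}{\rho+\|\bm x_j\|_2^2}\ge\delta\|\bm r\|_2^2\ge\delta F(S_t)F(S_{t+1}),\label{eq_step}
\end{align}
where the second inequality uses $\|\bm x_j\|_2^2\le\theta_1$, and the third uses $\|\bm r\|_2\ge\bm y^\top\bm r=F(S_t)\ge F(S_{t+1})$, with the equality from Lemma~\ref{lem}.
\end{enumerate}
Dividing \eqref{eq_step} by $F(S_t)F(S_{t+1})$, which is positive by \eqref{eq_cap}, gives $1/F(S_{t+1})\ge1/F(S_t)+\delta$. Hence $nv^G=F(S_k)\le1/(1+k\delta)$, while $nv^*\ge1/C$ by \eqref{eq_cap}. This proves \eqref{eq_new}.

To pass to \eqref{eq_XD}, note that \eqref{eq_new} forces $1+k\delta\le C\le C^2$. Therefore
\[
\frac1{1+k\delta}=1-\frac{k\delta}{1+k\delta}\le1-\frac{k\delta}{C^2}
=1-\frac{\rho^2\underline\theta}{(\rho+\theta_1)(\rho+\theta_k)^2}\cdot\frac{k}{p+1-k},
\]
and $\frac{k}{p+1-k}\ge\log\frac{p+1}{p+1-k}$ because $x\ge\log(1+x)$.
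\qed

\medskip
Three comments on Theorem~\ref{thm_main} are in order.
\begin{enumerate}[(i)]
\item The ratio in \eqref{eq_new} is strictly smaller than that in \eqref{eq_XD} whenever $\underline\theta>0$. Both equal $C$ when $\underline\theta=0$. The standing assumption $k\le n$ of \cite{XD} is not needed.
\item The progress estimate \eqref{eq_step} uses no spectral information on the features already selected. This is why the factor $\rho^2/(\rho+\theta_k)^2$ of \eqref{eq_XD} disappears.
\item Step (2) remains valid if the feature added is an unselected one with the largest $|\bm x_j^\top\bm r|$. The same proof therefore gives \eqref{eq_new} for the ridge version of orthogonal matching pursuit, which selects by this rule and then refits.
\end{enumerate}

\begin{Example}\rm
Let $n=k=2$, $p=4$, $\lambda=1/2$ and $\bm X=[\bm I_2,\bm I_2]$. Then $\rho=\theta_1=\underline\theta=1$ and $\theta_2=2$, so $C=3$ and $\delta=1/6$. The ratio in \eqref{eq_XD} is $3-\frac16\log\frac53\approx2.91$, while the ratio in \eqref{eq_new} is $9/4$.
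\end{Example}

\section{Conclusion}\label{sec_conclusion}

The greedy guarantee of Xie and Deng follows, with a better constant, from the two scalar estimates \eqref{eq_cap} and \eqref{eq_step}. The closed form \eqref{eq_f} and its rank-one updates remain valuable for implementing the greedy approach, but its analysis needs only the normal equations. These also explain why the perspective and convex integer formulations have the same relaxation value. The estimator error bounds and the randomized algorithm of \cite{XD} are separate results, which we have not revisited.

\begin{thebibliography}{99}\small
\bibitem{BCP} D.~Bertsimas, R.~Cory-Wright and J.~Pauphilet. A unified approach to mixed-integer optimization problems with logical constraints. arXiv:1907.02109, 2019.
\bibitem{BV} D.~Bertsimas and B.~Van Parys. Sparse high-dimensional regression: Exact scalable algorithms and phase transitions. \emph{Annals of Statistics} 48, 2020.
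\bibitem{DK} A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{ICML}, 2011. arXiv:1102.3975.
\bibitem{DT} R.~A.~DeVore and V.~N.~Temlyakov. Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics} 5, 1996.
\bibitem{EKDN} E.~R.~Elenberg, R.~Khanna, A.~G.~Dimakis and S.~Negahban. Restricted strong convexity implies weak submodularity. \emph{Annals of Statistics} 46, 2018. arXiv:1612.00804.
\bibitem{Mus} S.~Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{PWE} M.~Pilanci, M.~J.~Wainwright and L.~El Ghaoui. Sparse learning via Boolean relaxations. \emph{Mathematical Programming} 151, 2015.
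\bibitem{SH} G.~Sagnol and R.~Harman. Computing exact $D$-optimal designs by mixed integer second-order cone programming. \emph{Annals of Statistics} 43, 2015.
\bibitem{SSZ} S.~Shalev-Shwartz, N.~Srebro and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization} 20, 2010.
\bibitem{XD} W.~Xie and X.~Deng. Scalable algorithms for the sparse ridge regression. \emph{SIAM Journal on Optimization} 30, 2020. arXiv:1806.03756, whose numbering we follow.
\bibitem{YL} S.~Yi and Y.~Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.
\end{thebibliography}

\end{document}
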